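# How Many Worlds Does It Take to Quantify Harm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Chockler, and Halpern measure harm using actual causation, so that an action can harm someone who would have fared just as badly without it. We determine how much counterfactual information this requires when there are two actions. Suppose that we know the exact joint distribution of all endogenous variables across any $k$ interventions, or "worlds". For but-for harm, $k=2$ suffices. We show that with $n$ mediators, choosing a nearly least harmful action requires $k=\Theta(2^{n/2})$ in the worst case. The lower bound holds for every bounded measure of harm that, in a simple family of preemption cases, counts the preempting action as worse by a fixed margin. Thus, no such measure improves on theirs by more than a constant factor. For their measure, and allowing arbitrary finite ranges, we then determine for every causal graph, to within one, the number of worlds needed to estimate expected harm to a given accuracy. Finally, we give tight bounds for sparse binary models. With hidden confounding, even a crude estimate of harm there takes, in the worst case, asymptotically as many worlds as determining every counterfactual probability.

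## 1 Introduction

A regulator or a physician who is asked to minimize harm needs a definition of harm, and also needs to know what evidence would settle how much harm an action does. Beckers, Chockler, and Halpern [1, 2] (BCH from now on) supply a definition. It differs from those of Richens, Beard, and Thompson [3] and Mueller and Pearl [4] in using actual causation rather than but-for causation. The following example, adapted from [1, 3], shows why this matters.

**Example 1.** A disease is fatal in half of all untreated cases. A drug cures four patients in five and poisons the fifth. Some of the poisoned patients would have died of the disease anyway. On a but-for account, the drug does not harm them. For BCH it does, since the poison preempts the disease.

Dawid and Senn [5] and Sarvet and Stensrud [6] object that even but-for harm depends on something that experiments do not in general reveal: the joint distribution of a patient's outcomes in two worlds. BCH relate their definition to this debate and analyze its computational complexity, but they take the causal model as given. We ask how many worlds their definition needs, and whether a different treatment of preemption could need fewer.

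The answer is exponential in the number of mediators, that is, variables on a path from the action to the outcome. With 30 binary mediators, we construct two populations that agree on every joint distribution over 1,600 worlds. In the first, at least 99% of the patients are harmed by action 1 and not by action 0. In the second, the reverse holds. Our general results, all for a binary action, are as follows.

- With $n$ mediators, every bounded measure of harm that recognizes certain preemption cases by a fixed margin needs $\Omega(2^{n/2})$ worlds to guide a choice reliably. BCH's measure needs only $O(2^{n/2})$.
- Let $N$ be the number of vertex sets in a causal graph that are unions of paths from the action to the outcome. If ranges are unrestricted, estimating BCH's expected harm to within $\varepsilon\le 1/3$ takes $\Theta(\min\{N,\sqrt{N\log(1/\varepsilon)}\})$ worlds.
- Suppose that there are $n$ binary variables with at most $\Delta$ parents each, where $2\le\Delta=o(\log n)$. For fixed accuracy, the worst-case number is $\Theta(\min\{2^\Delta,\sqrt{2^\Delta\log n}\})$ with independent noise, and $\Theta(2^\Delta\log n)$ with hidden confounding.

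The square roots come from the theory of approximate inclusion–exclusion, begun by Linial and Nisan [7].

Section 2 fixes the framework, and Sections 3–5 present the three results. We compare them to earlier work in Section 6 and discuss their scope in Section 7. The theorems are proved in the appendix.

## 2 Causal Models, Harm, and Parallel Worlds

By a *model* we mean an acyclic causal model with finitely many variables, all of finite range, together with a probability on *contexts* (settings of the exogenous variables). The endogenous variables include an action $X\in\{0,1\}$ and an outcome $O$. Outcomes have utilities $\mathbf u(o)\in[0,1]$, and there is a default utility $d\in[0,1]$.

Each model comes with a directed acyclic graph on its endogenous variables. An equation may depend only on the context and on the variable's parents in the graph. The model has *independent noise* if each equation uses its own exogenous variable and these variables are independent. In general, we allow arbitrary hidden confounding.

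A *world* is an intervention on a possibly empty set of endogenous variables. Given a context, each world has a unique solution. Let $O_x$ be the outcome in the world $X\gets x$. For a set $W$ of endogenous variables other than $X$ and $O$, let $O_{x,W}$ be the outcome when $X$ is set to $1-x$ and $W$ is held at the values that it takes under $X\gets x$.

BCH use the modified Halpern–Pearl definition of causation [8]. For a single binary variable, it says that action $x$ causes $O=o$ rather than $O=o'$ exactly if $O_x=o\neq o'$ and $O_{x,W}=o'$ for some $W$. The harm is the largest value of $\max(0,\min(d,\mathbf u(o'))-\mathbf u(o))$ over such $o'$, and is 0 if there is none. Writing $v(o)=\min(d,\mathbf u(o))$, we can restate this as follows.

**Definition 1** (BCH). The *harm* of action $x$ in a context is
$$h_x=\max\Big(0,\ \max_W v(O_{x,W})-v(O_x)\Big).$$
Its expectation over contexts is the *expected harm* $H_x$.

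**Definition 2.** Two models with the same graph, endogenous ranges, utility function, and default are *$k$-equivalent* if, for every choice of $k$ worlds, the $k$ solutions, evaluated in one random context, have the same joint distribution in both models.

Already for $k=1$, equivalent models agree on observational data and on every intervention, including interventions on mediators. Larger values of $k$ grant the decision maker cross-world information as well.

**Definition 3.** For a class $\mathcal K$ of models, $\mathrm{est}(\mathcal K,\varepsilon)$ is the least $k$ such that, for both actions $x$, the values of $H_x$ in any two $k$-equivalent models of $\mathcal K$ differ by at most $2\varepsilon$.

A *$k$-world rule* assigns to each model a possibly random action, and treats $k$-equivalent models alike. Its *regret* in a model is the expected harm of its choice minus $\min(H_0,H_1)$.

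Thus, $\mathrm{est}(\mathcal K,\varepsilon)$ is the number of worlds needed to estimate expected harm to within $\varepsilon$. If only $W=\emptyset$ were allowed, as in but-for causation, then $h_x$ would equal $\max(v(O_0),v(O_1))-v(O_x)$. Two worlds would then determine $H_x$, and one would determine $H_1-H_0$.

We also need a notion from approximation theory. Let $e_N(k)$ be the least uniform error with which a real polynomial of degree at most $k$ approximates the function $\mathrm{OR}$ on $\{0,1\}^N$. Let $D(N,\varepsilon)$ be the least $k$ with $e_N(k)\le\varepsilon$. Then $D(N,0)=N$, and
$$D(N,\varepsilon)=\Theta\Big(\min\big\{N,\sqrt{N\log(1/\varepsilon)}\big\}\Big)\qquad(0<\varepsilon\le 1/3).\tag{1}$$
For $\varepsilon\ge2^{-N}$ this is due to [9, 10] (see [11, Theorem 1]). For smaller $\varepsilon$ it follows by monotonicity.

## 3 A Lower Bound for Measures That Recognize Preemption

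Let $G_n$ be the graph with edges $X\to O$ and $X\to Z_i\to O$ for $i=1,\dots,n$. All endogenous variables are binary. The action is set by an independent fair coin, and the other equations are
$$Z_i=X,\qquad O=f(X,Z_1,\dots,Z_n).$$
The function $f$ is part of the context and describes the patient. Survival ($O=1$) has utility 1, death has utility 0, and $d=1$. Call $z\in\{0,1\}^n$ *mixed* if it contains both a 0 and a 1.

**Example 2.** Fix an action $x$ and a mixed $z$. Suppose that the patient dies exactly if
$$X=x\quad\text{or}\quad Z_i\ne z_i\text{ for some }i.$$
Then action $x$ kills the patient directly. The mediators with $z_i\ne x$ carry lethal side effects of that same action. The mediators with $z_i=x$ are backups: they do nothing if $x$ is taken, and kill the patient if it is not. We call such a context an *$x$-preemption*.

This patient is like those in Example 1 who are poisoned but would have died anyway. Every process that actually kills the patient under $x$ starts from $x$. Holding the backups fixed shows that $h_x=1$. On the other hand, $h_{1-x}=0$, since switching to $x$ is fatal whatever the mediators do. This comparison is all that we ask of a definition of harm.

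**Definition 4.** A *harm measure* assigns numbers $g_0,g_1\in[0,1]$ to each context of each model of the form above. It has *margin* $\gamma>0$ if $g_x-g_{1-x}\ge\gamma$ in every $x$-preemption, for $x=0,1$.

BCH's measure has margin 1. A harm measure may be graded, may depend on the probabilities of contexts, and may treat all other contexts in any way at all.

**Theorem 1.** *Let $k\ge1$ and $c\ge2$ be integers with $ck^2\le2^n-2$. There are $k$-equivalent models $M^0$ and $M^1$ of the form above, both with independent noise, such that in $M^x$ the context is an $x$-preemption with probability at least $1-4/c$.*

The populations in the introduction are obtained by taking $n=30$, $c=400$, and $k=1600$.

**Corollary 1.** *Suppose that regret is computed using a harm measure with margin $\gamma$. If $1\le k\le\sqrt{\gamma(2^n-2)/17}$, then every $k$-world rule has regret at least $\gamma/4$ in some model of the form above.*

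*Proof.* Take $c=\lceil16/\gamma\rceil\le17/\gamma$. In $M^x$, the expectation of $g_x-g_{1-x}$ is at least $\gamma(1-4/c)-4/c\ge\gamma/2$. The rule acts alike in the two models, and chooses some action $x$ with probability at least $1/2$. Its regret in $M^x$ is at least $\gamma/4$. ∎

BCH also allow the probability of each context to be transformed by a weighting function $w$. This does not remove the reversal. The probabilities in our construction are rational, so we can split the contexts of both models into $Q$ equally likely ones. Weighting then multiplies every expected harm by $Qw(1/Q)$, which preserves both rankings whenever $w$ is positive on $(0,1]$.

## 4 Quantifying Harm in a Given Causal Graph

We now return to BCH's measure. Fix a graph $G$ with at least one directed path from $X$ to $O$.

**Definition 5.** A *route set* is a nonempty union of vertex sets of directed paths from $X$ to $O$. We write $N(G)$ for the number of route sets.

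A single path has one route set, and a chain of $m$ diamonds has $3^m$. A graph with $n$ mediators has at most $2^n$, and $G_n$ attains this bound.

**Theorem 2.** *Let $\mathcal K_G$ consist of all models with graph $G$, with arbitrary finite ranges, and let $N=N(G)$.*

*(a) For $0\le\varepsilon<1/2$,*
$$D(N,\varepsilon)\le\mathrm{est}(\mathcal K_G,\varepsilon)\le D(N,\varepsilon)+1.$$

*(b) Suppose that there are at least two paths from $X$ to $O$, and that for one of them, each of its mediators also lies on another such path. For $0<\varepsilon\le1/6$, the least $k$ for which some $k$-world rule has regret at most $\varepsilon$ throughout $\mathcal K_G$ is $\Theta(\min\{N,\sqrt{N\log(1/\varepsilon)}\})$.*

*The implied constants are absolute. Both lower bounds hold even with independent noise and a binary outcome.*

The hypothesis of (b) holds, for instance, whenever there is both an edge $X\to O$ and an indirect path.

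By (a) and (1), $O(2^{n/2})$ worlds suffice to estimate both expected harms to any fixed accuracy in every model with $n$ mediators. They therefore suffice to achieve any fixed positive regret. By Corollary 1, BCH's measure is optimal in this respect, up to a constant factor, among all measures with a fixed margin.

Monotonicity is the usual assumption for identifying but-for probabilities of causation [12]. Knowing the sign of every edge does not have the same effect here.

**Example 3.** Let $n\ge2$ be even, let $Z_i=\neg X$ for $i\le n$, and let $|Z|=\sum_iZ_i$. The context supplies a bit $b_z$ for each $z$ with $|z|=n/2$. A protective response $Y$ is 0 if $|Z|<n/2$, is $b_Z$ if $|Z|=n/2$, and is 1 otherwise. A toxic response $T$ is 1 exactly if $X=1$ or $|Z|>n/2$. Let $O=Y\wedge\neg T$, with utilities as in Section 3. Each equation is monotone in each parent, in a known direction.

Under $X\gets1$ we have $Y=0$ and $T=1$, so a set $W$ that leads to survival contains neither variable. Under $X\gets0$, holding some of the $Z_i$ fixed can produce any value of $Z$. Hence $h_1=\mathrm{OR}(b)$. Each world consults at most one bit of $b$, so the argument for the lower bound in Theorem 2(a) applies. An estimate to within $1/3$ thus needs at least $D\big(\binom n{n/2},1/3\big)=\Omega(2^{n/2}/n^{1/4})$ worlds.

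## 5 Quantifying Harm When Variables Are Binary and Have Few Parents

The constructions so far use either a variable with many parents or variables with large ranges. We now exclude both.

Let $\mathcal B(n,\Delta)$ consist of the models with at most $n$ endogenous variables, all binary, each with at most $\Delta$ endogenous parents. Let $\mathcal I(n,\Delta)$ be the subclass with independent noise. As a benchmark, let $\mathrm{all}(n,\Delta)$ be the least $k$ such that $k$-equivalent models in $\mathcal B(n,\Delta)$ are $k'$-equivalent for every $k'$. This is the number of worlds needed to determine every counterfactual probability.

**Theorem 3.** *Fix $0<\varepsilon<1/2$, and let $n\to\infty$ with $2\le\Delta=o(\log n)$. Then*

*(a) $\mathrm{est}(\mathcal I(n,\Delta),\varepsilon)=\Theta\big(\min\{2^\Delta,\sqrt{2^\Delta\log n}\}\big)$;*

*(b) $\mathrm{est}(\mathcal B(n,\Delta),\varepsilon)=(1-o(1))\,\mathrm{all}(n,\Delta)=\Theta(2^\Delta\log n)$.*

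For fixed $\Delta$, a bounded number of worlds suffices with independent noise, but not with confounding. When $2^\Delta\ge\log n$, confounding squares the number required, up to constants.

Part (b) also shows that the saving from approximation in Theorem 2 can disappear. An error of $0.5$ can be achieved with no information. Guaranteeing an error of $0.49$ on this class takes asymptotically as many worlds as determining all counterfactual probabilities.

## 6 Comparison to Earlier Work

BCH study the time needed to compute harm from a given model and context. Our bounds concern information, and hold with unlimited computation and exact probabilities.

Tian and Pearl [12] give sharp bounds on two-world probabilities of causation from one-world data. Watson and Beckers [13] extend these to nondeterministic models and apply them to the debate over harm. The closest work on decisions is that of Koch and Imai [14]. They show that differences in counterfactual risk are identified from the marginal laws of the potential outcomes exactly when the loss is additive in those outcomes, up to a term that does not depend on the decision. We allow any number of worlds and interventions on mediators, and we ask only for approximations.

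The causal hierarchy theorem [15] separates interventional from counterfactual information, and Emadi [16] measures that separation in bits. Rovai [17] notes that pairwise cross-world moments miss higher-order dependence. None of these results bounds the number of worlds needed for harm based on actual causation, and we know of no earlier bound of this kind.

Our analytic tools are known. The problem of estimating the probability of a union from small intersections is studied in [7, 18], and the link between approximate degree and indistinguishable distributions is developed in [19]. Lemma 1 below is a version of Špalek's dual polynomial for OR [20], which builds on ideas of Buhrman and Szegedy; see also Bun and Thaler [21]. The covering estimates in Appendix A.3 are standard arguments about independent families of sets [22]. What we add are the causal constructions, the role of route sets, and the reduction from covering to harm behind Theorem 3(b).

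## 7 Discussion and Conclusion

In the worst case, passing from but-for harm to BCH's harm raises the number of worlds needed for a decision from one to $\Theta(2^{n/2})$. This cost is shared by every bounded measure that accepts the comparison in Example 2 by a fixed margin. To avoid it, one must give up that comparison or restrict the mechanisms.

Restrictions can help a great deal, but they may have to hold almost without exception. If every context in Section 3 were known to be a preemption, then $H_x$ would equal $\sum_z\Pr(f(1-x,z)=1)$, which experiments determine. Theorem 1 shows that allowing 1% of the patients to be of other kinds brings back the exponential lower bound.

The patients in Theorem 1 die under either action, since such patients are the ones on whom the but-for and causal accounts disagree. Both populations can be mixed with a common population in which the two actions are equally harmful. The reversal then persists, scaled by the share of the original patients.

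Our lower bounds are worst-case statements, and do not show that typical medical models are hard. Our upper bounds assume exact, unweighted probabilities, and say nothing about sample sizes. It would be useful to know which plausible restrictions on mechanisms keep the number of worlds small even when they hold only approximately.

## Appendix A: The Number of Worlds Needed to Quantify Harm

Two distributions on $\{0,1\}^N$ are *$k$-wise indistinguishable* if they have the same marginals on every set of at most $k$ coordinates. We use two sources of such pairs.

**Fact 1.** *If $e_N(k)>0$, there are $k$-wise indistinguishable $\mu,\nu$ with $\mu(0^N)=0$ and $\nu(0^N)=2e_N(k)$.*

Indeed, linear programming duality (see [20]) gives a function $\psi$ on $\{0,1\}^N$ with $\|\psi\|_1=1$ that is orthogonal to all polynomials of degree at most $k$ and has $\langle\psi,\mathrm{OR}\rangle=e_N(k)$. Since $\psi$ sums to zero, $\psi(0^N)=-e_N(k)$. Take $\mu$ and $\nu$ to be twice its positive and negative parts.

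**Lemma 1.** *Let $k\ge1$, $c\ge2$, and $N\ge ck^2$ be integers. There are $k$-wise indistinguishable $\mu,\nu$ on $\{0,1\}^N$, with rational probabilities, such that $\mu$ gives probability at least $1-1/c$ to the vectors with exactly one 1, and $\nu(0^N)\ge1-3/c$.*

We postpone its proof to Appendix A.4.

In all our constructions, $O$ is binary, $\mathbf u(o)=o$, and $d=1$. The action is set by an independent fair coin, on which we condition when checking equivalence.

We use the following observation repeatedly. Suppose that the context supplies independent random vectors, and that each world consults at most one coordinate of each, at a position that does not depend on the vectors. Then replacing the law of each vector by a $k$-wise indistinguishable one gives a $k$-equivalent model.

### A.1 Proof of Theorem 1

Index the coordinates of $\{0,1\}^N$, where $N=2^n-2$, by the mixed vectors. Take $\mu,\nu$ from Lemma 1. The context supplies independent $b^0,b^1\in\{0,1\}^N$. Let $f(a,z)=b^a_z$ for mixed $z$, and $f(a,z)=0$ otherwise. In $M^x$, draw $b^{1-x}$ from $\mu$ and $b^x$ from $\nu$.

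A world determines $X$ and $Z$ without reference to $f$, and evaluates $f$ at most at that one point. So the two models are $k$-equivalent. In $M^x$, with probability at least $1-4/c$, the vector $b^x$ is zero and $b^{1-x}$ has exactly one 1. Such a context is an $x$-preemption. ∎

### A.2 Proof of Theorem 2

**The upper bounds.** Fix $x$. For an assignment $z$ to the endogenous variables and a route set $S$, let $\alpha(z,S)$ be the world that sets $X$ to $1-x$ and sets every variable outside $S$ according to $z$.

Fix a context in which $z$ is the solution under $X\gets x$. The outcome $O_{\alpha(z,S)}$ is $O_{x,W}$ for $W$ the complement of $S$. We claim that, conversely, every $O_{x,W}$ equals either $O_x$ or some $O_{\alpha(z,S)}$.

Let $\beta$ be the world defining $O_{x,W}$. Call a variable *reached* if some directed path from $X$ to it avoids $W$; in particular, $X$ is reached. An unreached variable either belongs to $W$ or has only unreached parents. By induction, it takes its $z$-value in $\beta$. So if $O$ is unreached, then $O_{x,W}=O_x$.

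Otherwise, let $S$ be the union of the paths from $X$ to $O$ that avoid $W$. A reached parent of a variable in $S\setminus\{X\}$ lies on such a path, and hence in $S$. So the parents outside $S$ take their $z$-values in $\beta$, as they do in $\alpha(z,S)$. By induction, the two worlds agree on $S$, which proves the claim.

Writing $[\cdot]$ for indicators, we therefore have
$$h_x=\sum_z[\,z\text{ is the solution under }X\gets x\,]\int_{v(z_O)}^1\ \bigvee_S\big[v(O_{\alpha(z,S)})>t\big]\,dt.$$
Replace the disjunction over the $N$ route sets by a polynomial of degree $D(N,\varepsilon)$ that approximates it to within $\varepsilon$. In each context, this changes the right-hand side by at most $\varepsilon$. The new expression is a finite linear combination of indicators of events, each involving at most $D(N,\varepsilon)+1$ worlds. Its expectation is thus the same in $(D(N,\varepsilon)+1)$-equivalent models. This proves the upper bound in (a).

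For (b), estimate both expected harms to within $\varepsilon/2$ and choose the action with the smaller estimate. The regret is at most $\varepsilon$, and (1) gives the stated bound.

**The lower bound in (a).** Let $\Pi$ be the set of paths from $X$ to $O$, and let $\Pi(W)$ consist of those that avoid $W$. Let $\mathcal C$ consist of $\emptyset$ and all the sets $\Pi(W)$. A nonempty $\Pi(W)$ is determined by the union of its paths, since it contains every path within that union. Every route set arises as such a union, by taking $W$ to be its complement. Hence $|\mathcal C|=N+1$.

We build a model in which each mediator $V$ takes as its value a set of paths from $X$ to $V$. Regard $X=1$ as the set containing the one-vertex path, and $X=0$ as $\emptyset$. The equation for $V$ collects the paths held by its parents and extends each of them to $V$. In the same way, the parents of $O$ determine a set $T\subseteq\Pi$. We let $O=f(T)$, where the Boolean function $f$ is supplied by the context. All remaining variables are constant and ignored. The noise is independent, and each world evaluates $f$ at no more than one point, which does not depend on $f$.

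Under $X\gets0$, every mediator holds $\emptyset$. Switching to $X\gets1$ while holding $W$ fixed then gives $T=\Pi(W)$. Under $X\gets1$, every mediator holds all paths from $X$ to it. Switching to $X\gets0$ while holding $W$ fixed then gives $T=\Pi\setminus\Pi(W)$. It follows that
$$h_0=\max_{T\in\mathcal C}f(T)-f(\emptyset),\qquad h_1=\max_{T\in\mathcal C}f(\Pi\setminus T)-f(\Pi).\tag{2}$$

Let $f$ be given by $b\in\{0,1\}^N$ on $\mathcal C\setminus\{\emptyset\}$, and be zero elsewhere. Then $h_0=\mathrm{OR}(b)$. If $k<D(N,\varepsilon)$, Fact 1 yields two $k$-equivalent models whose values of $H_0$ differ by $2e_N(k)>2\varepsilon$.

**The lower bound in (b).** We first show that
$$A=\{T\in\mathcal C:\Pi\setminus T\notin\mathcal C\}$$
is nonempty. The family $\mathcal C$ is closed under intersection. It also separates any two paths, since distinct paths in an acyclic graph have distinct vertex sets. If it were closed under complementation, it would therefore contain every subset of $\Pi$. For each path $\pi$, the nonempty set $\Pi\setminus\{\pi\}$ would then equal some $\Pi(W)$. So $\pi$ would have a mediator lying on no other path, contrary to the hypothesis.

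Let $B=\mathcal C\setminus(A\cup\{\emptyset,\Pi\})$. Then $B$ is closed under complementation, $|A|+|B|=N-1$, and $N\ge2$. Put $L=\max(|A|,|B|)\ge N/4$. For $b\in\{0,1\}^L$, define $f_b$ as follows.

- If $|A|\ge|B|$, let $f_b$ be given by $b$ on $A$ and be zero elsewhere. By (2), $h_0-h_1=\mathrm{OR}(b)$.
- Otherwise, let $f_b$ be given by $b$ on $B$, be 1 on $A$, and be zero elsewhere. By (2), $h_0-h_1=1-\mathrm{OR}(b)$.

Replacing $f_b$ by $f_b^*(T)=f_b(\Pi\setminus T)$ interchanges $h_0$ and $h_1$.

Suppose that $k<D(L,2\varepsilon)$, and take $\mu,\nu$ on $\{0,1\}^L$ from Fact 1. In the first model, a further fair coin chooses between $f_b$ with $b\sim\mu$ and $f_b^*$ with $b\sim\nu$. In the second model, $\mu$ and $\nu$ are interchanged. Conditioning on the coins shows that the models are $k$-equivalent. The difference $H_0-H_1$ is $e_L(k)$ in one and $-e_L(k)$ in the other. So every $k$-world rule has regret at least $e_L(k)/2>\varepsilon$ in one of them. Now apply (1). ∎

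### A.3 Proof of Theorem 3

Put $R=2^\Delta$. In each context, the equation for a variable is a *table* of at most $R$ bits, one for each setting of its parents.

**The upper bound in (a).** Take two $k$-equivalent models with independent noise, where $k\ge1$. In each, the tables are independent. The two laws of any one table are $k$-wise indistinguishable, since an entry can be read by intervening on the parents. We pass from one model to the other by replacing these laws one at a time.

The table of $X$ does not affect $h_x$. Consider $V\ne X$, and fix all the other tables. Under $X\gets x$, the parents of $V$ take a setting $a$ that does not depend on the table of $V$. Once the entry at $a$ is given, the whole solution under $X\gets x$ is determined, and each $O_{x,W}$ is a function of at most one entry of the table.

So, given the entry at $a$, the event $h_x>t$ for $t\in[0,1]$ is either constant or a disjunction of literals in at most $R$ distinct entries. Approximate it by a polynomial of degree $k-1$, integrate over $t$, multiply by the indicator of the given value of the entry at $a$, and sum over the two values. This shows that $h_x$ is within $e_R(k-1)$ of a polynomial of degree $k$ in the table of $V$.

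Each replacement therefore changes $H_x$ by at most $2e_R(k-1)$. Hence $D(R,\varepsilon/n)+1$ worlds suffice, and (1) gives the bound.

**The lower bound in (a).** Take $r=\lfloor(n-2)/(\Delta+2)\rfloor$ blocks. Block $j$ contains $\Delta$ copies of $X$ and a variable $Y_j$ that has these copies as parents and has an independent random table. Let
$$O=\neg X\wedge Y_1\wedge\dots\wedge Y_r,$$
computed by a chain of two-input gates.

Under $X\gets1$, we have $O=0$. Under $X\gets0$, holding suitable copies at 1 produces any desired input in each block. So $h_1=1$ if all the tables are nonzero. If the table of $Y_j$ is zero, then $Y_j$ and all its descendants are 0, whether or not they are held fixed, and $h_1=0$.

Put $\lambda=-\ln(1-2\varepsilon)$ and suppose that $k<D(R,\lambda/r)$. With $\mu,\nu$ as in Fact 1, draw all the tables from $\mu$, or all from $\nu$. The two models are $k$-equivalent. In the first, $H_1=1$. In the second,
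$$H_1=(1-2e_R(k))^r\le\exp(-2\lambda)<1-2\varepsilon.$$
Since $\log r\sim\log n$, the bound follows from (1).

**A covering problem.** A *term* is a conjunction of at most $\Delta$ literals on distinct variables. A set of truth assignments *covers* a family of terms if each term is satisfied by one of them. Let $\kappa(m)$ be the largest number of assignments needed to cover a family of at most $m$ terms.

A random assignment satisfies a given term with probability at least $1/R$. So for $m'\ge m\ge1$, some $\lceil R\ln(m'/m)\rceil$ assignments leave at most $m$ out of $m'$ terms uncovered. Thus,
$$\kappa(m')\le\kappa(m)+\lceil R\ln(m'/m)\rceil.\tag{3}$$
Since $\kappa(1)=1$, it follows that $\kappa(m)\le R\ln m+2$.

For a lower bound, take all terms $\sigma\wedge y_i\wedge\neg y_j$, where $i,j\le q$ are distinct and $\sigma$ specifies the values of $\Delta-2$ further variables. For each of the $R/4$ choices of $\sigma$, the assignments satisfying $\sigma$ must distinguish all the $y_i$, so there are at least $\log_2q$ of them. Taking $q=\lfloor\sqrt n\rfloor$, we conclude that
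$$\kappa(nR)=\Theta(R\log n).\tag{4}$$

**The upper bound in (b).** We show that $\mathrm{all}(n,\Delta)\le\kappa(nR)$. For each table entry, take the term describing its parent setting. Cover these at most $nR$ terms by assignments $z^1,\dots,z^k$ to the endogenous variables, where $k\le\kappa(nR)$.

Let $I_V^j$ indicate that the equation for $V$, evaluated at $z^j$, returns $z^j_V$. As $V$ is binary, $I_V^j$ determines the entry consulted. So every function of the tables is a multilinear polynomial in the $I_V^j$.

For any set $S$ of variables, $\prod_{V\in S}I_V^j$ indicates that $z^j$ is the solution in the world that sets the variables outside $S$ according to $z^j$. Each monomial is therefore the indicator of an event in $k$ worlds. It follows that $k$ worlds determine the joint law of the tables, and with it $H_x$ and all counterfactual probabilities. Thus,
$$\mathrm{est}(\mathcal B(n,\Delta),\varepsilon)\le\mathrm{all}(n,\Delta)\le\kappa(nR).\tag{5}$$

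**The lower bound in (b).** The idea is to split each of many bits into shares, so that one world can recover any one bit, while a set of worlds too small to be a cover recovers only a few.

Let $m\le n$, to be chosen below. Take a family $\mathcal T$ of at most $m$ terms that needs $K=\kappa(m)$ assignments. Partition it into $K$ nonempty classes, each satisfied by one assignment. Fix an integer $c$ with $4/c<1-2\varepsilon$, and put
$$t=\lceil K\ln(2K)\rceil,\qquad N=ct^2,\qquad J=\lceil t\log_2N\rceil+1.$$
A random map $\{1,\dots,N\}\to\{1,\dots,K\}$ fails to be onto on a given $t$-element set with probability at most $K\exp(-t/K)\le1/2$. Since $N^t2^{-J}<1$, there are maps $\phi_1,\dots,\phi_J$ such that, on every $t$-element set, one of them is onto.

Take $J$ copies of $\mathcal T$ on disjoint sets of variables, and call these variables *selectors*. For $s\le N$, let $\mathcal T_s$ be the union over $j$ of class $\phi_j(s)$ in copy $j$. These families have two properties.

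1. Each $\mathcal T_s$ is satisfied by a single assignment, since the copies are disjoint.
2. Any $K-1$ assignments cover $\mathcal T_s$ for fewer than $t$ values of $s$, since otherwise they would cover an entire copy of $\mathcal T$.

We now define the model. Each selector copies $X$. The context supplies $b\in\{0,1\}^N$ and a bit $r_{s,\tau}$ for each $s$ and each $\tau\in\mathcal T_s$. Given $b$, these bits are uniform subject to $\bigoplus_{\tau\in\mathcal T_s}r_{s,\tau}=b_s$ for all $s$. For each $s$ and $\tau\in\mathcal T_s$, there is a pair of variables
$$Y^a_{s,\tau}=\tau\wedge[r_{s,\tau}=a]\qquad(a=0,1).$$
For each $s$, combine these pairs one at a time, using six two-input gates to pass from $(P^0,P^1)$ and $(Q^0,Q^1)$ to
$$\big((P^0\wedge Q^0)\vee(P^1\wedge Q^1),\ \ (P^0\wedge Q^1)\vee(P^1\wedge Q^0)\big).$$
Let $E_s$ be the second component of the last pair. If all terms of $\mathcal T_s$ are true, then $E_s=b_s$. Finally, let $O=\neg X\wedge\bigvee_sE_s$, again using two-input gates.

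We claim that $h_1=\mathrm{OR}(b)$. Under $X\gets1$, all selectors are 1 and $O=0$. If $b_s=1$, set $X\gets0$ and hold fixed the selectors that are true in an assignment satisfying $\mathcal T_s$. This gives $O=1$.

For the converse, define the *ceiling* of a $Y$-variable or an intermediate gate to be the value that it would have if every term were replaced by "true". The intermediate gates are monotone, so no ceiling is exceeded under $X\gets1$. By induction, none is exceeded when $X\gets0$ and some variables are held fixed either. If $b=0^N$, then $\bigvee_sE_s$ has ceiling 0, so $O$ remains 0. This proves the claim.

Draw $b$ from either of the $t$-wise indistinguishable distributions of Lemma 1. The resulting values of $H_1$ differ by at least $1-4/c>2\varepsilon$.

Nevertheless, the two models are $(K-1)$-equivalent. Any $K-1$ worlds determine $K-1$ assignments to the selectors, without reference to $b$ or the shares. Their solutions depend only on those $r_{s,\tau}$ for which $\tau$ is satisfied by one of these assignments. If $\mathcal T_s$ is not covered, the shares consulted for $s$ are uniform, and independent of $b$ and of the shares for other indices. By property 2, the joint law of the solutions thus depends only on a marginal of $b$ on fewer than $t$ coordinates.

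The model has at most $12\Delta NJm$ endogenous variables. Since $K\le R\ln n+2$, we have $12\Delta NJ\le(R\log n)^C$ for large $n$, where $C$ depends only on $\varepsilon$. Choose $m=\lfloor n/(R\log n)^C\rfloor$, which is positive for large $n$. The model then belongs to $\mathcal B(n,\Delta)$, and (3) gives
$$\mathrm{est}(\mathcal B(n,\Delta),\varepsilon)\ge\kappa(m)\ge\kappa(nR)-O\big(R(\Delta+\log\log n)\big).$$
By (4), the right-hand side is $(1-o(1))\kappa(nR)$. Together with (5), this proves (b). ∎

### A.4 Proof of Lemma 1

Put $t_j=cj^2$ for $0\le j\le k$. By Lagrange interpolation, every polynomial $p$ of degree at most $k$ satisfies
$$p(1)=\sum_{j=0}^k\ell_j\,p(t_j),\qquad\text{where }\ \ell_j=\prod_{0\le i\le k,\ i\ne j}\frac{1-t_i}{t_j-t_i}.$$
We have $\ell_0>0$. For $j\ge1$, the sign of $\ell_j$ is $(-1)^{j-1}$, and
$$|\ell_j|\le\frac1{cj^2}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{cj^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{cj^2}.$$
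Moving the negative terms to the left gives
$$p(1)+\sum_{j\ge2\text{ even}}|\ell_j|\,p(t_j)=\ell_0\,p(0)+\sum_{j\text{ odd}}\ell_j\,p(t_j).$$
Taking $p=1$ shows that the two sides have the same total weight, which is at least 1. After normalization, they define rational distributions on $\{0,\dots,N\}$ with the same first $k$ moments. The first puts mass at most $\pi^2/(12c)<1/c$ away from 1. The second puts mass at most $\pi^2/(4c)<3/c$ away from 0.

To obtain $\mu$ and $\nu$, draw a number $t$ from the first or second distribution, respectively, and then choose uniformly a vector with $t$ ones. Given $t$, the probability that $r$ specified coordinates are all 1 is $\binom tr/\binom Nr$, a polynomial of degree $r$ in $t$. For $r\le k$, these probabilities therefore agree under $\mu$ and $\nu$. By inclusion–exclusion, so do all marginals on at most $k$ coordinates. ∎
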